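# Asymptotically Optimal Run-Length Encoding with Limited Memory and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent run lengths with $\Pr[K=k]=p(1-p)^k$ and small $p$, the best prefix-free code exceeds the entropy by about $0.029$ bit per run. We determine how far this redundancy can be reduced if the encoder may switch among $s$ code tables and the decoder may look $d$ bits past the end of a codeword. If first $p\to0$, and then $s,d\to\infty$ in any manner, the least redundancy is asymptotic to
$$\frac{\log 2}{24}\,\min\sum_{1\le i\le n}\Bigl(\log_2\frac{x_i}{x_{i-1}}\Bigr)^3,$$
where the minimum is over $n\le s$ and integers $2^{d-1}<x_1<\dots<x_n\le 2^d$, with $x_0=x_n/2$. This is asymptotic to $(\log 2)/(24s^2)$ if $s=o(2^d)$, and to $4^{-d}/(16\log^2 2)$ if $s\ge 2^{d-1}$. For unrestricted delay, we also give explicit $s$-table extensions of Golomb's codes that are optimal to within $O(s^{-3})$ as $p\to0$.

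## 1. Introduction

Golomb [G2] introduced his run-length codes in 1966, and Gallager and Van Voorhis [G1] later proved that they include an optimal prefix-free code for every geometric distribution
$$\Pr[K=k]=P(k)=p(1-p)^k,\qquad k\ge0. \tag{1.1}$$
Zaman and Pippenger [Z1] analyzed these codes for small $p$. They showed that the excess of the expected length over the entropy
$$H(K)=\log_2\frac1p+\log_2e+O(p) \tag{1.2}$$
does not vanish, but oscillates about the value $0.02899\ldots$. We ask how much of this excess can be removed by a little memory in the encoder and a little look-ahead in the decoder.

A *code with $s$ tables* assigns to each table $i$ and run length $k$ a binary codeword $\kappa_i(k)$, together with the table $\nu_i(k)$ to be used for the next run. Thus $s$ measures only the memory carried from one run to the next. We require codes to be *lossless* in the sense used by Ziv and Lempel [Z2]: the initial table, the output and the final table together determine a sequence of any given number of runs.

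A code has *delay $d$* if a run can be decoded from its codeword and the next $d$ bits. Precisely, suppose that two sequences are encoded starting from table $i$, that one begins with $k$, and that their outputs have a common prefix of length $|\kappa_i(k)|+d$. Then the other must also begin with $k$. We write $d=\infty$ when only losslessness is required. Prefix-free codes are the case $s=1$, $d=0$.

For independent runs distributed according to (1.1), the successive tables form a Markov chain. The *redundancy* is the expected codeword length under a stationary distribution of this chain, minus $H(K)$. Let $\varrho(p;s,d)$ be its infimum over codes with at most $s$ tables and delay $d$.

For a set $\Phi=\{x_1<\dots<x_n\}\subset(1/2,1]$, put $x_0=x_n/2$ and
$$Q(\Phi)=\frac{\log2}{24}\sum_{1\le i\le n}\Bigl(\log_2\frac{x_i}{x_{i-1}}\Bigr)^3.$$
Let $Q(s,d)$ be the minimum of $Q(\Phi)$ over sets of at most $s$ multiples of $2^{-d}$ (or of at most $s$ real numbers, if $d=\infty$). Our main result is
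$$\varrho(p;s,d)=\bigl(1+o(1)\bigr)\,Q(s,d). \tag{1.3}$$
This means that the lower and upper limits of $\varrho(p;s,d)/Q(s,d)$ as $p\to0$ both tend to $1$ as $\min(s,d)\to\infty$. The value $d=\infty$ is allowed. The lower bound is proved in Section 2 and the upper bound in Section 4.

Convexity, together with the set obtained by rounding the numbers $2^{-i/s}$, gives
$$Q(s,d)\sim\frac{\log2}{24\,s^2}=\frac{0.02888\ldots}{s^2}\qquad\text{if } s=o(2^d).$$
Taking all the multiples of $2^{-d}$ gives
$$Q(s,d)\sim\frac{4^{-d}}{16\log^22}=\frac{0.1300\ldots}{4^d}\qquad\text{if } s\ge2^{d-1}.$$
Asymptotically, then, each bit of delay divides the redundancy by four, and $2^{d-1}$ tables do as well as any larger number.

In Section 3 we give, for each fixed $s$, an explicit code with $s$ tables and unrestricted delay. Put
$$\alpha=2^{-1/s},\qquad v=s\log_2\frac{\log2}{s(1-\alpha)p},\qquad \varphi=\frac{\alpha^{\{v\}}-\alpha}{1-\alpha},$$
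where $\{v\}=v-\lfloor v\rfloor$. The expected length of this code is
$$\frac1s\Bigl(\lfloor v\rfloor+\frac{\alpha^{\varphi}}{1-\alpha}\Bigr)+O(p). \tag{1.4}$$
As $p\to0$, no code with $s$ tables improves on (1.4) by more than $O(s^{-3})$. For $s=1$, (1.4) is the formula of [Z1]. For $s=2$, numerical evaluation gives a limiting redundancy between $0.0067$ and $0.0078$.

The closest earlier improvement for small $p$ that I know is due to Bassino, Clément, Seroussi and Viola [B], who encode runs in pairs and obtain about $0.014$ bit per run. Two-table codes with delay $2$ were introduced by Yamamoto, Tsuchihashi and Honda [Y1]. Our notion of delay is that of Hashimoto and Iwata, who showed for finite alphabets that $2^{2^d}$ tables suffice [H1] and that the codes of [Y1] are optimal for $d=2$ [H2]. The description of codes by nested intervals comes from arithmetic coding; for bounded delay, see Sugiura et al. [S].

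Duda [D] conjectured a redundancy of order $s^{-2}$ for his asymmetric numeral systems, and Yamamoto and Iwata [Y2] proved a bound $O(1/s)$. That work concerns a fixed finite alphabet and decoding in reverse order. Such encoders are lossless, so our lower bound for $d=\infty$ covers their use on run lengths.

## 2. The Lower Bound

Write $L=\log2$ and $m=\min(s,2^d)$. We regard logarithms as points on the circle $\mathbb R/L\mathbb Z$. If $\Delta_\Phi(x)$ is the distance on this circle from $x$ to $\log\Phi$, then the average of $\Delta_\Phi^2/2$ over the circle is $LQ(\Phi)$, since a gap of length $g$ contributes $g^3/24$ to the integral.

We shall use the estimates
$$Q(s,d)=\Theta(m^{-2}),\qquad 0\le Q(s,d)-Q(s+1,d)=O(s^{-3}). \tag{2.1}$$
The first follows from convexity and from the set of multiples of $2^{-\lfloor\log_2m\rfloor}$. For the second, delete from a set of $s+1$ points one whose two adjacent gaps total at most $2L/(s+1)$.

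Consider a code of finite expected length. We may discard all its tables except those in a best recurrent class. We first find positive weights $w_i$ satisfying the Kraft inequalities
$$\sum_{k\ge0}2^{-|\kappa_i(k)|}\,w_{\nu_i(k)}\le w_i. \tag{2.2}$$

If $d$ is finite, let $A_i$ be the set of infinite binary strings whose first $d$ bits begin some output from table $i$. It is not empty, since losslessness forces each table to have arbitrarily long codewords. The sets $\kappa_i(k)A_{\nu_i(k)}$ lie in $A_i$, and they are disjoint by the definition of delay. Hence the measures $w_i$ of the sets $A_i$ satisfy (2.2). These weights are multiples of $2^{-d}$.

If $d=\infty$, we use the matrix form of Karush's argument [K1]. Let $M_{ij}$ be the sum of $2^{-|\kappa_i(k)|}$ over those $k$ with $\nu_i(k)=j$. If these sums are truncated to $k\le k_0$, the entries of the $n$-th power of the matrix are $O(n)$, because by losslessness each output length contributes at most $1$. So every truncation has spectral radius at most $1$. The truncations are eventually irreducible, and the product of the entries along any cycle is at most $1$, so the entries remain bounded as $k_0\to\infty$. Thus $M$ is finite, with spectral radius at most $1$, and its Perron vector satisfies (2.2).

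Next we show that, for any weights satisfying (2.2), small redundancy forces the logarithm of the weight to be nearly uniform on the circle. Let $I$ be a table with the stationary distribution, let $J=\nu_I(K)$, and set
$$Z=\log\frac{P(K)\,w_I}{2^{-|\kappa_I(K)|}\,w_J}.$$
Since $I$ and $J$ have the same distribution, $R={\rm Ex}[Z]$ is $L$ times the redundancy. By (2.2), ${\rm Ex}[e^{-Z}]\le1$. Therefore
$${\rm Ex}[\psi(Z)]\le R,\qquad\text{where }\psi(z)=e^{-z}-1+z. \tag{2.3}$$
We have $\psi(z)\ge y^2/2-y^3/6$ whenever $|z|\ge y\ge0$. In particular, ${\rm Ex}[\min(|Z|,1)]=O(\sqrt R)$.

Represent $K$ as $\lfloor -T/\log(1-p)\rfloor$, where $T$ is exponential with mean $1$ and independent of $I$. On the circle,
$$\log w_J=\log(pw_I)-T-Z+O(p). \tag{2.4}$$
Let $W$ be the Wasserstein distance from the law of $\log w_I$ to the uniform law, that is, the least expected distance in a coupling of the two. Modulo $L$, the variable $T$ has density $2e^{-t}\ge1$ on $[0,L)$. Its law is thus a mixture in which the uniform law has weight $L$, so subtracting $T$ reduces the distance from uniformity to at most $(1-L)W$. Now (2.4) gives $W\le(1-L)W+O(\sqrt R+p)$, and hence
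$$W=O(\sqrt R+p). \tag{2.5}$$

If $0\le F\le C$ on the circle, then $x\mapsto{\rm Ex}[F(x-T)]$ has Lipschitz constant at most $C$. Consequently
$${\rm Ex}\bigl[F(\log(pw_I)-T)\bigr]=\frac1L\int_0^LF(x)\,dx+O\bigl(C(\sqrt R+p)\bigr). \tag{2.6}$$

Fix $0<\eta<1/8$, and for large $m$ put
$$r=\lfloor\log_2(\eta m)\rfloor,\qquad \varepsilon=2^{-r}. \tag{2.7}$$
We may assume that $R\le LQ(s,d)$, so that $\sqrt R=O(\varepsilon)$. Let $\Phi$ consist of the weights, each multiplied by the power of $2$ that brings it into $(1/2,1]$, and of all multiples of $\varepsilon$ in that interval. Then $\Delta_\Phi=O(\varepsilon)$ and $Q(\Phi)\ge Q(s+2^r,d)$. By (2.4),
$$|Z|\ge\Delta_\Phi(\log(pw_I)-T)-O(p).$$
Applying (2.3), then (2.6) with $F=\Delta_\Phi^2/2$, and then (2.1), we obtain
$$R\ge LQ(\Phi)-O(\varepsilon^3+p)\ge LQ(s,d)-O(\eta m^{-2}+\varepsilon^3+p).$$
Letting $p\to0$, $m\to\infty$ and $\eta\to0$, in that order, proves the lower bound in (1.3).

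For the comparison with (1.4) we need a smaller error term. Omit the multiples of $\varepsilon$ from $\Phi$, and take $F=\frac12\min\bigl(\Delta_\Phi,L/(2s)\bigr)^2$. The integral of $F$ over a gap is a convex function of the length of the gap, so the average of $F$ is at least $L^2/(24s^2)$. We may assume that $R\le s^{-2}$, and the same argument yields
$$\varrho(p;s,\infty)\ge\frac{\log2}{24s^2}-O(s^{-3}+p). \tag{2.8}$$

## 3. Codes from Intervals

A *cell* is a half-open dyadic interval; the cells in $[0,1)$ correspond to binary words. A *shape* is a half-open subinterval of $[0,1)$. A *slot* of shape $A$ is the image of $A$ under the increasing affine map from $[0,1)$ onto a cell.

Suppose that each of the shapes $A_i$ contains disjoint slots, one for each $k\ge0$, whose shapes are again among the $A_i$. Let the cell of the $k$-th slot in $A_i$ define $\kappa_i(k)$, and let its shape define $\nu_i(k)$. The lengths $w_i$ of the shapes then satisfy (2.2).

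This code is lossless. Distinct sequences of equally many runs lead to disjoint subintervals of $A_i$, and the output and final table specify the subinterval.

If all endpoints of the shapes are multiples of $2^{-d}$, the code has delay $d$. Indeed, the cell given by the first $d$ bits of an output from table $j$ meets $A_j$, and so lies in $A_j$. Hence the cell given by $\kappa_i(k)$ and the next $d$ bits lies in the $k$-th slot, and cannot contain the subinterval of a sequence with a different first run.

To obtain (1.4), we use the shapes
$$A_j=[\,2\alpha^{j+1}-1,\ 2\alpha^j-1),\qquad 0\le j<s,$$
which partition $[0,1)$. Say that a slot of shape $A_j$ in a cell of length $2^{-l}$ has *order* $i=sl+j$. Its length is $2(1-\alpha)\alpha^i$. A *tail* starting at $i$ consists of one slot of each order $i,i+1,\ldots$. Its total length is $2\alpha^i$.

A tail can be packed without waste into cells. For each $l>\lfloor i/s\rfloor$, the orders $sl,\ldots,sl+s-1$ fill a cell of length $2^{-l}$. The remaining slots fill an initial segment of a cell of length $2^{-\lfloor i/s\rfloor}$. By binary expansion, the rest of that cell is, up to a single point, a union of smaller cells of distinct lengths. We place there the filled cells of those lengths.

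Put $M=\lceil L/(sp)\rceil$, and for the moment define $v$ by $(M+2)\alpha^v=1-\alpha$. Define $\varphi$ from $v$ as in Section 1, and put $M'=\lfloor\varphi M\rfloor$. For table $j$, take $M'$ tails starting at $\lfloor v\rfloor+j$ and $M-M'$ tails starting one order later. Their total length is at most
$$2M\alpha^{\lfloor v\rfloor+j}\bigl(\alpha+\varphi(1-\alpha)\bigr)=2M\alpha^{v+j}=w_j-4\alpha^{v+j}.$$
Their largest cell has length at most $4\alpha^{v+j}$. So the cells fit in $A_j$ when laid down in order of decreasing length, beginning at the first multiple of the largest length.

Assign the slots to $k=0,1,\ldots$ by increasing order. The expected order in table $j$ is
$$\lfloor v\rfloor+j+\frac{(1-p)^{M'}}{1-(1-p)^M}=\lfloor v\rfloor+j+\frac{\alpha^\varphi}{1-\alpha}+O(p).$$
The order of the $k$-th slot is $s|\kappa_j(k)|+\nu_j(k)$, and the current and next tables have the same mean in the stationary distribution. This gives (1.4) for the present value of $v$. The expression in (1.4) is a Lipschitz function of $v$, including at integers, and the present $v$ differs by $O(p)$ from that in Section 1. Thus (1.4) holds as stated.

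With $g=L/s$, subtracting (1.2) from (1.4) gives
$$R=\log\frac{g}{1-e^{-g}}-1+\frac{g\,e^{-g\varphi}}{1-e^{-g}}+\log\bigl(1-(1-\varphi)(1-e^{-g})\bigr)+O(p).$$
Apart from the term $O(p)$, this expands as $g^2/24+O(g^3)$, uniformly in $\varphi$. The redundancy therefore matches (2.8) to within $O(s^{-3})$ as $p\to0$.

## 4. The Upper Bound

The codes of Section 3 have irrational endpoints, and they rely on weights in geometric progression. For (1.3) we must use a general set of weights, with essentially one shape per weight. The slots must also fit together with a waste much smaller than the *square* of the spacing of the weights.

We shall prove the following. *Let $\varepsilon=2^{-r}$ and $r\le d\le1.1r$. Let $\Phi\subset(1/2,1]$ consist of multiples of $2^{-d}$ and contain all multiples of $\varepsilon$ in that interval. For all sufficiently small $p$ there is a code with delay $d$, at most $|\Phi|+2^{r+1}$ tables, and redundancy at most*
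$$Q(\Phi)+o(\varepsilon^2), \tag{4.1}$$
*where $r\to\infty$ and the estimate is uniform in $d$ and $\Phi$.*

To deduce (1.3), choose $r$ by (2.7). Take a set attaining $Q(s-3\cdot2^r,d)$ and adjoin the multiples of $\varepsilon$. If $d>1.1r$, round its elements up to $\lfloor1.1r\rfloor$ binary digits; this changes $\Delta_\Phi$ by $O(\varepsilon^{1.1})$, and so changes $Q(\Phi)$ by $o(\varepsilon^2)$. The code supplied by (4.1) has at most $s$ tables and delay at most $d$. By (2.1), its redundancy is at most $Q(s,d)+O(\eta m^{-2})+o(\varepsilon^2)$. Letting $m\to\infty$ and then $\eta\to0$ gives the upper bound in (1.3).

*A continuous packing problem.* For small $p$, the probabilities $P(k)$ are spread with density proportional to $1/x$. We therefore consider a continuum of *items*, whose sizes $x$ have density $1/x$ on an interval $(0,X]$. A *pattern* is a cell partitioned into finitely many slots. A *packing* gives each pattern a non-negative real multiplicity, and matches items with slots in a measure-preserving way. An item of size $x$ in a slot of length $\hat x$ costs
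$$D(x,\hat x)=x\log(x/\hat x)-x+\hat x=x\,\psi\bigl(\log(x/\hat x)\bigr).$$
The cost of the packing is the integral of this quantity over the items.

Put
$$n=\lceil2\log_2r\rceil,\qquad N=n^2,\qquad\delta=4^{-n}.$$
Let $X_0\in(1/4,1/2]$ and $|X-X_0|\le\delta$. Call $X_0$ *bad* if it is within $2\delta$ of a multiple of $2^{-n}$. Let $\langle x\rangle$ be the number of the form $2^i\phi$, with $\phi\in\Phi$, that is nearest to $x$ on a logarithmic scale. We shall construct a packing of cost at most
$$\int_0^XD(x,\langle x\rangle)\,\frac{dx}{x}+o(\varepsilon^2), \tag{4.2}$$
with an additional $O(r\varepsilon^2)$ if $X_0$ is bad. The integral in (4.2) is $O(\varepsilon^2)$.

Label each $\phi\in\Phi$ *left* or *right*, and give it the shape $[0,\phi)$ or $[1-\phi,1)$ accordingly. A size $x$ with $\langle x\rangle=2^i\phi$ inherits the label of $\phi$. The sets $\{x:\langle x\rangle=\phi\}$ are consecutive intervals of length $O(\varepsilon)$. We label them in order, always using the label that has so far received less total length. Summing over octaves, we see that in any subinterval of $(0,b]$ the lengths carrying the two labels differ by $O(\varepsilon b)$.

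Divide the items into *layers* of constant density by writing
$$\frac1x\,{\bf 1}_{(0,X]}(x)=\int_0^X{\bf 1}_{(0,t]}(x)\,\frac{dt}{t^2}+\frac1X\,{\bf 1}_{(0,X]}(x).$$
A layer $(0,t]$ in the integral is *good* if $t>2^{-n}$ and $t$ is at distance at least $\delta$ from all multiples of $2^{-n}$. The last layer is good if $X_0$ is not bad. We pack the items in three stages.

*First stage: pairs with deliberate gaps.* Divide each good layer into $N$ equal shares, one for each of the values
$$\vartheta=2^j\varepsilon,\qquad N<j\le2N.$$
All these values are $\varepsilon^{1-o(1)}$. Process each share for $b=1,1/2,\ldots,2^{1-n}$ in turn. At step $b$ its unpacked items form an interval $(0,t]$ with $t\le b$. If $t\le b/2$, do nothing.

Otherwise put $t'=b-t-\vartheta b$. Pair the left items of $(b/2,t]$, taken downward, with the right items of $(t',b/2]$, taken upward at the same rate, until one supply is exhausted. Do the same with the labels exchanged. Since the labels are balanced, each pair $(x,y)$ satisfies
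$$x+y=b-\vartheta b+O(\varepsilon b). \tag{4.3}$$
Give the pair slots of lengths $\langle x\rangle$ and $\langle y\rangle$ at opposite ends of a cell of length $b$, with the left item at the left end. These slots have the shapes assigned above. Between them lies a gap of length $\vartheta b+O(\varepsilon b)$, which is positive and less than $2\vartheta b$.

By (4.3), the unpaired items of $(t',t]$ lie within $O(\vartheta b)$ of $b/2$. Give each a whole cell of length $b/2$, and replace $t$ by $t'$.

Over all the steps, the distance from $t$ to the multiples of $2^{-n}$ decreases by at most $2\vartheta<\delta/2$. Thus $t'$ always exceeds $\delta/2$, and the steps are well defined. At the end, $t\le2^{-n}$.

The layers active at step $b$ have total density at most $2/b$. Hence the unpaired items cost $\varepsilon^{3-o(1)}$ in all. The paired items cost at most the integral in (4.2).

*Second stage: filling the gaps.* Cut each gap at the multiple of $2\vartheta b$ in its interior, if there is one. Call the resulting intervals *holes*. Each hole lies in a cell of length $2\vartheta b$. Its endpoints are multiples of $2^{-d}\delta/2$, because all paired items exceed $\delta/2$. Relative to that cell, the endpoints therefore have at most
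$$2N+2n+2+d-r\le r/5$$
binary digits, when $r$ is large.

The purpose of varying $\vartheta$ is to spread the holes over many scales. We claim that the holes with lengths in any one interval $(h,2h]$ have total multiplicity
$$O\bigl(n(\log N)/N\bigr)=o(1). \tag{4.4}$$
To see this, fix $b$. A hole shorter than $\vartheta b/N$ arises only from a cut, and then $x$ or $y$ is within $O(\vartheta b/N)$ of a multiple of $2\vartheta b$. Such sizes occupy length $O(b/N)$, and both members of the pairs have density at most $2/b$. These holes thus have multiplicity $O(1/N)$. Any other hole has length between $\vartheta b/N$ and $2\vartheta b$, so only $O(\log N)$ of the $N$ shares contribute such holes to $(h,2h]$. Each share contributes $O(1/N)$. Summing over the $n$ values of $b$ proves (4.4).

Fix a smooth probability density $\chi$, supported on $[1/3,2/3]$ and symmetric about $1/2$. Fill a hole of length $h$ with two items, of sizes $hU$ and $h(1-U)$, where $U$ has density $\chi$. Form their slots by rounding the point of division to $\lfloor3r/4\rfloor$ binary digits, relative to the cell containing the hole.

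The relative errors are $O(2^{r/5-3r/4})=O(\varepsilon^{0.55})$, and the holes have total length at most $\varepsilon^{1-o(1)}$. So this stage costs $o(\varepsilon^2)$. It uses $O(2^{r/5+3r/4})=o(2^r)$ shapes.

We must check that these items are available. If $\mu$ is the measure describing the lengths of the holes, the items required have density
$$B(x)=\int\frac2h\,\chi\Bigl(\frac xh\Bigr)\,d\mu(h).$$
Only $h\in[3x/2,3x]$ contributes, so (4.4) gives $|B'(x)|=o(1)/x^2$, uniformly in $x$. Also, $B(x)=0$ for $x\ge2^{-n}$. The layers that started with $t\le2^{-n}$ are untouched, and have total density $1/x-2^n$ on $(0,2^{-n}]$. After subtraction of $B$, this density is still decreasing and still vanishes at $2^{-n}$. It is therefore non-negative.

*Third stage: folding.* The remaining items have a non-increasing density $g(x)\le1/x$. Above $2^{-n}$ only the layers that are not good remain. Summing their weights gives
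$$g(x)=O(2^{-n}/x)\qquad(x>2^{-n}), \tag{4.5}$$
with an additional $O(1)$ if $X_0$ is bad.

We pack these items by the classical device for decreasing densities in bin packing (see Knödel [K2], and Coffman and Lueker [C]). For $b=1,1/2,\ldots,2\varepsilon^3$, pair each remaining item $x\in(b/2,b]$ with an item $y=b-x$. This replaces $g$ by $g(y)-g(b-y)$ on $(0,b/2]$. The new density is again non-negative and non-increasing, and is at most the old one.

For such a pair, divide a cell of length $b$ at the largest multiple of $\varepsilon b$ below $x$. This uses $2^r$ shapes in all. The item $x$ costs $O(\varepsilon^2b)$. The slot of $y$ has length between $y$ and $y+\varepsilon b$, so $y$ costs at most $\min(\varepsilon b,\varepsilon^2b^2/y)$. Integrating over $y$, we find that step $b$ costs
$$O\Bigl(r\varepsilon^2b^2\sup_{x>b/2}g(x)\Bigr).$$
By (4.5) and $g(x)\le1/x$, the sum over $b$ is $O(r2^{-n}\varepsilon^2)=o(\varepsilon^2)$, with an additional $O(r\varepsilon^2)$ if $X_0$ is bad.

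Finally, give each remaining item $x\le\varepsilon^3$ a whole cell of length in $[x,2x)$. This costs $O(\varepsilon^3)$, and completes the proof of (4.2). All the shapes used belong to a fixed family, independent of $X$ and $X_0$, with at most $|\Phi|+2^{r+1}$ members. Their endpoints are multiples of $2^{-d}$.

*Adjusting the scale.* Since $D(x,\hat x)\ge(\sqrt x-\sqrt{\hat x})^2$, we have $|\hat x-x|\le2\sqrt{xD}+D$. By Cauchy's inequality, the total length of the slots is $X+O(\varepsilon\sqrt r)=X+o(\delta)$.

For fixed $X_0$, this total is continuous in $X$. In the first stage the multiplicities vary continuously, since the endpoint of a good layer never crosses $b/2$. The second stage is linear in these multiplicities, and the folds of the third are continuous in the $L^1$ norm. We can therefore choose $X$ within $\delta$ of $X_0$ so that the total length is exactly $X_0$.

List the lengths of the slots in non-increasing order, as a function $\lambda(t)$ of $t>0$. The corresponding list of the items is $Xe^{-t}$. Matching these two lists does not increase the cost, by the rearrangement inequality. Since $\int\lambda=X_0$ and $\log(X_0/X)\le X_0/X-1$, we obtain
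$$\int_0^\infty e^{-t}\log\frac{X_0e^{-t}}{\lambda(t)}\,dt\ \le\ \frac1X\int_0^\infty D\bigl(Xe^{-t},\lambda(t)\bigr)\,dt\ \le\ \frac{\text{cost}}X. \tag{4.6}$$

*From packings to a code.* Now fix $r$ and let $p\to0$; the constants in terms $O(p)$ may depend on $r$. There is one table for each shape in our family. For a shape $A$ of length $w$, choose a power $u$ of $2$ such that $X_0=pw/u\in(1/4,1/2]$, and form the packing just described.

For each pattern of multiplicity $c$, take $\lfloor c/p\rfloor$ copies scaled by $u$. Their total length is at most $uX_0/p=w$. Each has length at most $u<4p\le2^{-d}$, so they can be laid down as cells in order of decreasing length from the left end of $A$. Assign their slots to $k=0,1,\ldots$ in order of decreasing length. By Section 3, this defines a code with delay $d$.

Apart from the whole cells used last, there are boundedly many patterns, of bounded total multiplicity, uniformly in $X_0$. Thus the slots of length at least $y$ in the packing have multiplicity $\log(1/y)+O(1)$, and taking integer parts loses only $O(1+\log(1/y))$ of their copies. The slot assigned to $k$ consequently has length at least
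$$u\,\lambda\bigl(pk+O(p)(1+pk)\bigr).$$
The function $\log(1/\lambda(t))$ is non-decreasing and $O(1+t)$, so replacing $pK$ by $T$ in its expectation introduces an error $O(p)$. By (1.2) and (4.6), the variable $Z$ of Section 2 satisfies
$${\rm Ex}[Z\mid I=A]\le\frac{\text{cost}}X+O(p). \tag{4.7}$$

It remains to average over the tables. From (4.2) and (4.7) we first get $R=O(r\varepsilon^2)$ for small $p$. On the circle $\log X_0=\log(pw_I)$, and by (2.5) this is within Wasserstein distance $O(\varepsilon\sqrt r)$ of uniform. Hence
$$\Pr[X_0\text{ is bad}]=O\bigl(2^{-n}+\varepsilon\sqrt r/\delta\bigr)=O(r^{-2}),$$
and the additional cost of the bad tables averages to $o(\varepsilon^2)$.

Since $Xe^{-T}$ is uniform on $(0,X]$, the integral in (4.2), divided by $X$, equals
$$\tfrac12\,{\rm Ex}\bigl[\Delta_\Phi(\log X-T)^2\bigr]+O(\varepsilon^3).$$
Replacing $X$ by $X_0$ changes this by $O(\delta\varepsilon^2)$. By (2.6), its average over the tables is then $LQ(\Phi)+o(\varepsilon^2)$. This proves (4.1), and with it (1.3).

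One question left open is the exact analogue of the periodic function of [Z1] for fixed $s$ and $d$. We have shown that (1.4) is optimal to within $O(s^{-3})$, but not that it is exactly optimal for any $s\ge2$.
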